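# How many neighbours the Gaussian kernel needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vecchia approximation makes a Gaussian process tractable by conditioning each of $n$ variables on at most $m$ others. For Matérn-type kernels a polylogarithmic $m$ is known to suffice. We determine how large $m$ must be for the Gaussian (squared exponential) kernel. First, we prove that partial correlations decay exponentially on the scale $\ell\sqrt{\log \kappa}$, where $\ell$ is the lengthscale and $\kappa$ the condition number of the covariance matrix. This holds for arbitrary inputs, in every dimension and at every noise level. Classical estimates have $\sqrt{\kappa}$ in place of $\sqrt{\log\kappa}$. Second, we prove matching lower bounds. For separated or random inputs in $[0,1]^d$ and noiseless data, the number of nearest neighbours needed is, up to logarithms, $\min\{n,(n\ell^d)^2\}$. This is the square of the number of inputs within one lengthscale of a point. On grids we find the exact order, logarithms included, over all orderings and conditioning sets. Noise lowers the requirement to $n\ell^d$.

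## 1 Introduction

Exact computation with a Gaussian process at $n$ inputs takes order $n^3$ operations. The approximation of Vecchia (1988) orders the inputs and lets each variable depend on at most $m$ of its predecessors, which reduces the cost to order $nm^3$. It underlies nearest-neighbour Gaussian processes, sparse inverse Cholesky factorisations and several variational methods (Datta et al., 2016; Schäfer et al., 2021; Wu et al., 2022).

The basic theoretical question is how large $m$ must be for the Kullback–Leibler divergence from the exact model to be at most $\varepsilon$. Schäfer et al. (2021) proved that $m=O(\log^d(n/\varepsilon))$ suffices for Green's functions of elliptic operators, which are close relatives of Matérn kernels. To the best of our knowledge, the question has remained open for the *Gaussian kernel*

$$
k(x,y)=\exp\bigg(-\frac{\lVert x-y\rVert^2}{2\ell^2}\bigg),\qquad x,y\in\mathbb R^d,
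$$

the most common kernel in machine learning. This article answers it.

### 1.1 Contributions

For inputs in $[0,1]^d$, let $\nu=n\ell^d$. This is roughly the number of inputs with which a given input is appreciably correlated.

**Result 1: The range of conditional dependence is $\ell\sqrt{\log\kappa}$.** Theorem 3.1 bounds all partial correlations, with absolute constants and no assumptions on the inputs. Theorem 3.2 converts this into a guarantee for every ordering. For separated or random inputs and noiseless data, $m=O(\nu^2\log^d(n/\varepsilon))$ suffices (Corollary 3.3).

**Result 2: The square is necessary.** If $m$ is a small multiple of $\min\{n,\nu^2\}$, the nearest-neighbour approximation has a large error *per observation*, whatever the ordering (Theorem 3.4). On a grid, no choice of conditioning sets improves on Result 1 by more than a constant factor when $\varepsilon\le 1/n$ (Corollary 3.6). For noisy observations the answer is $\nu$, up to logarithms (Theorem 4.1).

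### 1.2 Screening in the literature

Vecchia approximations rely on the *screening effect*, by which nearby observations make distant ones redundant. Stein (2002, 2011, 2015) formalised the effect and showed that it can fail for very smooth kernels. His results are asymptotic and do not count the neighbours needed.

The standard tool for bounding entries of an inverse is the theorem of Demko et al. (1984): for a positive-definite matrix of bandwidth $w$, they decay on the scale $w\sqrt\kappa$. For noiseless data $\kappa$ is exponentially large in $\nu^{2/d}$, so the resulting bound on $m$ is exponential too. Theorem 3.1 combines the conjugation method of Combes and Thomas (1973) with a Bernstein-type inequality specific to the Gaussian.

The closest earlier results are exact computations in translation-invariant settings. On the lattice $h\mathbb Z$, the scale $\ell^2/h$ appears in the recursion coefficients of the Rogers–Szegő polynomials (Simon, 2005, Sec. 1.6) and in Gaussian cardinal functions (Boyd and Wang, 2009). Sollich and Williams (2005) studied the equivalent kernel for noisy data in a continuum limit. These computations do not cover scattered inputs or general orderings.

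Recent work treats neighbouring questions. Kassi et al. (2026) analyse banded approximations in regression with Gaussian and Matérn kernels. Allison et al. (2026) study the statistical risk of nearest-neighbour prediction. Arora and Geoga (2026) condition on linear combinations of observations, to which our lower bounds do not apply.

### 1.3 What is left?

For noiseless data and $d\ge2$, our lower bound for *arbitrary* conditioning sets requires a Cartesian grid. For scattered inputs it covers nearest neighbours, and differs from the upper bound by the factor $\log^d(n/\varepsilon)$. For noisy data the bounds differ by powers of $\log(n/\varepsilon)$ and $\log(n/\sigma^2)$, where $\sigma^2$ is the noise variance.

## 2 Vecchia approximations

### 2.1 Conditional variances

Let $n\ge3$ and let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ consist of distinct points. Write $\mathsf K=\mathsf K_\ell=(k(x_i,x_j))_{i,j=1}^n$ and $[i]=\{1,\dots,i\}$. The observations are

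$$
y\sim \mathrm N(0,\Sigma),\qquad \Sigma=\mathsf K+\sigma^2\mathsf I,\qquad\sigma\ge0,
$$

and $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. For $i\notin S$, the conditional variance is

$$
\mathbb V(i\mid S)=\operatorname{Var}[y_i\mid y_S]=\min\{u^\top\Sigma u:\ u_i=1,\ \operatorname{supp}u\subset S\cup\{i\}\}. \tag{2.1}
$$

It does not increase when $S$ grows. The *partial correlation* $\varrho_{ij\mid S}$ is the correlation of $y_i$ and $y_j$ given $y_S$. It satisfies

$$
\mathbb V(i\mid S\cup\{j\})=(1-\varrho_{ij\mid S}^2)\,\mathbb V(i\mid S). \tag{2.2}
$$

When $S=[n]\setminus\{i,j\}$ we write $\varrho_{ij}$. With $\Theta=\Sigma^{-1}$, we have $\varrho_{ij}=-\Theta_{ij}/(\Theta_{ii}\Theta_{jj})^{1/2}$.

A *Vecchia approximation with $m$ neighbours* replaces the density $p(y)$ with $\hat p(y)=\prod_i p(y_i\mid y_{S_i})$, where $S_i\subset[i-1]$ and $|S_i|\le m$. The labelling of the inputs is called the *ordering*. In the *nearest-neighbour approximation*, $S_i$ indexes the $\min\{m,i-1\}$ predecessors closest to $x_i$. The divergence $\mathrm{KL}=\mathrm{KL}(p\,\Vert\,\hat p)$ is given by

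$$
2\,\mathrm{KL}=\sum_{i=1}^n\log\frac{\mathbb V(i\mid S_i)}{\mathbb V(i\mid[i-1])}=\sum_{i=1}^n\log \mathbb V(i\mid S_i)-\log\det\Sigma. \tag{2.3}
$$

Each term of the first sum is non-negative.

### 2.2 Regular inputs

To count neighbours we need the inputs to be spread out. For $X\subset[0,1]^d$, set $h=n^{-1/d}$, so that $\nu=(\ell/h)^d$.

**Definition 2.1.** Let $\Gamma,a_0\ge1$. The set $X\subset[0,1]^d$ is *$(\Gamma,a_0)$-regular* if, for every $a\ge a_0$,

- **(R1)** every closed ball of radius $ah$ contains at most $\Gamma a^d$ inputs;
- **(R2)** $\lambda_{\min}(\mathsf K_{ah})\ge\exp(-\Gamma a^2)$.

**Proposition 2.2.**

1. *If $X\subset[0,1]^d$ and $\lVert x_i-x_j\rVert\ge\gamma h$ for all $i\ne j$, then $X$ is $(\Gamma,1)$-regular with $\Gamma=\Gamma(d,\gamma)$.*
2. *If the inputs are independent draws from a density on $[0,1]^d$ bounded by $M$, then with probability at least $1-1/n$ the set $X$ is $(\Gamma,\log n)$-regular with $\Gamma=\Gamma(d,M)$.*

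*Proof.* See Section 5.2. The first claim is classical. The second needs a separate argument because random inputs contain very close pairs. ∎

In Sections 3 and 4 and their proofs, $c$ and $C$, with or without subscripts, are positive constants that depend only on $d$ and $\Gamma$.

## 3 How many neighbours the Gaussian kernel needs

### 3.1 Enough neighbours

Define the *screening length*

$$
\xi=3\ell\sqrt{\log(3\kappa)}.
$$

**Theorem 3.1 (Decay of partial correlations).** *Let $d\ge1$ and $\sigma\ge0$, and let the inputs be arbitrary. For all $i\ne j$ and $S\subset[n]\setminus\{i,j\}$,*

$$
|\varrho_{ij\mid S}|\le\frac43\exp\bigg(-\frac{\lVert x_i-x_j\rVert}{\xi}\bigg).
$$

*Proof.* See Section 5.3. Conjugating $\Sigma$ by an exponential weight rotates the phase of each frequency. Only frequencies up to order $\sqrt{\log\kappa}/\ell$ matter, and for these the rotation is small. ∎

**Theorem 3.2 (Accuracy for arbitrary inputs).** *In the setting of Theorem 3.1, let $R\ge\xi$. If each $S_i$ contains every $j<i$ with $\lVert x_i-x_j\rVert\le R$, then*

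$$
\mathrm{KL}\le n^2e^{-2R/\xi}.
$$

*Proof.* See Section 5.3. ∎

No power of $\kappa$ multiplies these bounds. Such a factor would force $R$ to be at least of order $\xi\log\kappa$ and spoil the exponent in the next result.

**Corollary 3.3.** *Let $X$ be $(\Gamma,a_0)$-regular, $\ell\ge a_0h$, $\sigma\ge0$ and $\varepsilon\in(0,1]$. For every ordering, the nearest-neighbour approximation satisfies $\mathrm{KL}\le\varepsilon$ if*

$$
m\ge C\nu^2\log^d(n/\varepsilon).
$$

*Proof.* See Section 5.3. ∎

### 3.2 Too few neighbours

Only about $\nu$ inputs are appreciably correlated with a given one, so $\nu^2$ may look wasteful. The next theorem shows that it is needed.

**Theorem 3.4 (Nearest neighbours).** *Let $X$ be $(\Gamma,a_0)$-regular and $\sigma=0$. Suppose that $b=\min\{n,\nu^2\}^{1/d}$ satisfies $b\ge Ca_0^2$. If $m\le c\min\{n,\nu^2\}$, then for every ordering the nearest-neighbour approximation satisfies*

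$$
\mathrm{KL}\ge c\,nb.
$$

*Proof.* See Section 5.3. Polynomial approximation shows that the geometric mean of the true conditional variances is exponentially small in $b$. A small ball does not contain enough inputs to achieve this. ∎

In particular, if $\ell\ge n^{-1/(2d)}$, conditioning on a small fixed fraction of *all* the data leaves a divergence of order at least $n^{1+1/d}$. For large $n$ this covers every fixed lengthscale.

One might hope to do better by selecting the conditioning sets greedily, as do Gramacy and Apley (2015) and Huan et al. (2023). On a grid, no selection changes the order of $m$.

**Theorem 3.5 (Arbitrary conditioning sets).** *Let $\sigma=0$. Let $X$ be a Cartesian product of $d$ sets of $n^{1/d}$ reals, in each of which consecutive elements are at most $g$ apart. Then*

$$
|\varrho_{ij}|\ge\exp\bigg(-\frac{g\lVert x_i-x_j\rVert_1}{2\ell^2}\bigg)\quad\text{for all } i\neq j. \tag{3.1}
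$$

*For every ordering, every Vecchia approximation with $m\le n-2$ neighbours satisfies*

$$
\mathrm{KL}\ge\frac12\exp\bigg(-\frac{dg^2(m+2)^{1/d}}{\ell^2}\bigg). \tag{3.2}
$$

*If $d=1$, the right-hand side of (3.2) may be multiplied by $\lfloor n/(m+2)\rfloor$.*

*Proof.* See Section 5.3. The proof uses total positivity. ∎

On an equispaced grid with spacing $h\le\ell$ we have $\xi\le C\ell^2/h$. Hence (3.1) shows that the screening length in Theorem 3.1 is optimal up to a constant. Combining (3.2) for $g=h$ with Corollary 3.3 gives the exact order of $m$.

**Corollary 3.6.** *Let $X\subset[0,1]^d$ be an equispaced grid with $n^{1/d}$ points per side and spacing $h$. Let $\ell\ge h$, $\sigma=0$ and $0<\varepsilon\le1/n$. Let $m_*$ be the least $m$ for which some ordering and some conditioning sets give $\mathrm{KL}\le\varepsilon$. Then*

$$
c\min\{n,\nu^2\log^d(1/\varepsilon)\}\le m_*+2\le C\min\{n,\nu^2\log^d(1/\varepsilon)\}.
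$$

## 4 Noise helps

Noise weakens screening for Matérn-type kernels, so it is common to approximate the noiseless process and treat the noise separately (Schäfer et al., 2021). For the Gaussian kernel, the noisy observations are the cheaper ones to approximate.

**Theorem 4.1.** *Let $0<\sigma\le1$ and fix any ordering.*

1. *Let $X$ be $(\Gamma,a_0)$-regular, $\ell\ge a_0h$ and $\varepsilon\in(0,1]$. The nearest-neighbour approximation satisfies $\mathrm{KL}\le\varepsilon$ if*
$$
m\ge C\nu\log^{d/2}(e+\nu/\sigma^2)\log^d(n/\varepsilon).
$$
2. *Let $X\subset[0,1]^d$ be arbitrary and $\ell\le1$. Every Vecchia approximation with $\mathrm{KL}\le1$ has*
$$
m+2\ge \frac{c\,\nu}{\log^{d+1}(n/\sigma^2)}.
$$

*Proof.* See Section 5.4. ∎

Thus even a polynomially small noise variance reduces the number of neighbours from $\nu^2$ to $\nu$, up to logarithms.

## 5 Proofs

### 5.1 Taylor expansion of the kernel

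For any choice of origin,

$$
\mathsf K_\ell=\mathsf D_\ell\mathsf E_\ell\mathsf D_\ell,\qquad \mathsf D_\ell=\operatorname{diag}\big(e^{-\lVert x_i\rVert^2/(2\ell^2)}\big),\qquad \mathsf E_\ell=\sum_{q=0}^\infty\ell^{-2q}\mathsf H_q, \tag{5.1}
$$

where each matrix $\mathsf H_q=((x_i\cdot x_j)^q/q!)_{i,j}$ is positive-semidefinite. The next lemma is a matrix form of the factorial decay that polynomial approximation yields for this kernel wherever the inputs lie (compare Yarotsky, 2013; Karvonen and Oates, 2026).

**Lemma 5.1.** *Let $s\ge1$ be an integer. The kernel matrix of any $N$ points in a cube of side $L$ is a sum $\mathsf A+\mathsf B$ of positive-semidefinite matrices with*

$$
\operatorname{rank}\mathsf A\le s^d\quad\text{and}\quad\operatorname{tr}\mathsf B\le N\bigg(\frac{dL^2}{s\ell^2}\bigg)^s.
$$

*Proof.* Put the origin at the centre of the cube and let $\mathsf A$ collect the terms $q<s$ in (5.1). There are at most $s^d$ monomials of degree less than $s$. A diagonal entry of $\mathsf B$ has the form $e^{-t}\sum_{q\ge s}t^q/q!$ with $t\le dL^2/(4\ell^2)$, and this is at most $t^s/s!\le(et/s)^s$. ∎

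We also use two standard facts. The first is Fischer's inequality: the determinant of a positive-definite matrix is at most the product of the determinants of its diagonal blocks. The second is that, for any $x_0$, the functions

$$
\ell^{-|\alpha|}(\alpha!)^{-1/2}(x-x_0)^\alpha\,k(x,x_0),\qquad\alpha\in\mathbb N_0^d, \tag{5.2}
$$

form an orthonormal basis of the reproducing kernel Hilbert space $H(k)$ (Minh, 2010).

### 5.2 Proofs for Section 2

**Proof of Proposition 2.2, first claim.** A volume comparison gives (R1). It also shows that the minimal distance $q$ between inputs satisfies $\gamma h\le q\le C_dh$. Corollary 12.4 of Wendland (2005) states that

$$
\lambda_{\min}(\mathsf K_\ell)\ge c_d(\ell/q)^d\exp(-C_d\ell^2/q^2)
$$

for constants depending only on $d$. This gives (R2). ∎

The second claim uses two published inequalities.

- *Remez inequality* (Brudnyi and Ganzburg, 1973). If $P$ is a polynomial of degree at most $s$, $Q\subset\mathbb R^d$ is a convex body and $E\subset Q$ has positive measure, then $\sup_Q|P|\le(4d|Q|/|E|)^s\sup_E|P|$.
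- *Two-point control* (Talagrand, 1995, Thm. 3.1.1). Let $A$ be an event in a product probability space and let $F(z)=\min_{z',z''\in A}\#\{j:z_j\notin\{z_j',z_j''\}\}$. Then $\mathbb P(F\ge t)\le2^{-t}\,\mathbb P(A)^{-2}$.

**Proof of Proposition 2.2, second claim.** In this proof constants depend only on $d$ and $M$.

*Step 1: Counting and separation.* Cover $[0,1]^d$ with at most $2^dn$ lattice cubes of side $h\log n$. By Chernoff's bound, with probability at least $1-1/(2n)$ each contains at most $C\log^dn$ inputs. For $a\ge\log n$, a ball of radius $ah$ meets at most $(4a/\log n)^d$ cubes. This gives (R1). A union bound over pairs shows that, with probability at least $1-1/(4n)$,

$$
\min_{i\ne j}\lVert x_i-x_j\rVert\ge\frac{h}{Cn^2}. \tag{5.3}
$$

*Step 2: Separating one input from the others by a polynomial.* Let $\lVert P\rVert_1$ be the sum of the absolute values of the coefficients of $P$. For a locally finite set $Z\subset\mathbb R^d\setminus\{0\}$, define

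$$
\Phi(Z)=\inf\{\deg P+\log\lVert P\rVert_1:\ P(0)=1,\ P=0\text{ on }Z\cap[-1,1]^d\}.
$$

The function $\Phi$ is non-negative and increasing. Multiplying polynomials shows that it is subadditive. A linear polynomial gives $\Phi(\{z\})\le1+\log(1+\sqrt d/\lVert z\rVert)$.

Fix $i$ and an integer $r\ge1$, and condition on $x_i$. The points $z_j=(x_j-x_i)/(rh)$, $j\ne i$, are independent and have density at most $Mr^d/n$. Call this set $Z_{i,r}$. We claim that

$$
\mathbb P\big(\Phi(Z_{i,r})\le C_0r\big)\ge\tfrac12. \tag{5.4}
$$

A Poisson variable with mean $10n$ is at least $n$ with probability at least $0.95$. We can therefore couple $Z_{i,r}$ with a homogeneous Poisson process $\Pi$ of intensity $10Mr^d$ so that $Z_{i,r}\subset\Pi$ with probability at least $0.95$. Let $U$ be uniform on $[-1,1]^d$ and independent of $\Pi$. By stationarity, $\Phi(\Pi)$ and $\Phi(\Pi-U)$ have the same law.

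By Markov's inequality, with probability at least $0.9$ the process $\Pi$ has at most $Cr^d$ points in $[-2,2]^d$. By a dimension count, a non-zero polynomial $P$ of degree at most $s$, where $1\le s\le Cr$, then vanishes at all of them. Normalise it so that $\max_{[-1,1]^d}|P|=1$. The Remez inequality gives $|P(U)|\ge(40d)^{-s}$ with conditional probability at least $0.9$. Expansion in Chebyshev polynomials gives $\lVert P\rVert_1\le C^s$, and so $\lVert P(\cdot+U)\rVert_1\le(2C)^s$. On these events, the polynomial $P(\cdot+U)/P(U)$ shows that $\Phi(\Pi-U)\le C_0r$. This proves (5.4).

*Step 3: All inputs and all radii.* Apply two-point control to the event in (5.4) with $t=\lceil\log_2(32n^2r^2)\rceil$. Except with probability $1/(8n^2r^2)$, the set $Z_{i,r}$ is covered by two sets with $\Phi\le C_0r$ and at most $t$ of its own points. Summed over $i$ and $r$, the exceptional probabilities are at most $1/(4n)$. Outside all the exceptional events, subadditivity and (5.3) give

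$$
\Phi(Z_{i,r})\le2C_0r+C\log^2(nr)<C_1(r+\log^2n)\quad\text{for all $i$ and $r$}. \tag{5.5}
$$

The total exceptional probability is at most $1/n$.

*Step 4: The smallest eigenvalue.* Let $a\ge\log n$ and $\ell=ah$. Set

$$
r=\lceil(4C_1+4)a^2\rceil,\qquad\tau=2C_1r,\qquad\beta=r^2/a^2.
$$

Then $r\ge\log^2n$ and $\beta\ge2\tau+4r$. By (5.5), for each $i$ there is a polynomial $P_i(z)=\sum_\alpha p_{i,\alpha}z^\alpha$, admissible in the definition of $\Phi(Z_{i,r})$, with $\deg P_i\le\tau$ and $\lVert P_i\rVert_1\le e^\tau$. Put

$$
f_i(x)=P_i\Big(\frac{x-x_i}{rh}\Big)\,k(x,x_i).
$$

Since $\alpha!\le\beta^{|\alpha|}$ for $|\alpha|\le\tau$, the basis (5.2) gives

$$
\lVert f_i\rVert_{H(k)}^2=\sum_\alpha\alpha!\,\beta^{-|\alpha|}p_{i,\alpha}^2\le e^{2\tau}.
$$

We have $f_i(x_i)=1$. For $j\neq i$, either $f_i(x_j)=0$, or $\lVert z_j\rVert\ge1$ and

$$
|f_i(x_j)|\le e^\tau\lVert z_j\rVert^\tau e^{-\beta\lVert z_j\rVert^2/2}\le e^{\tau-\beta/2}\le e^{-2r}\le\frac1{2n}.
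$$

Thus $\mathsf F=(f_i(x_j))_{i,j}$ satisfies $\lVert\mathsf Fu\rVert\ge\lVert u\rVert/2$ for every $u$. By the reproducing property, $(\mathsf Fu)_i^2\le e^{2\tau}u^\top\mathsf K_\ell u$. Summing over $i$ yields

$$
\lambda_{\min}(\mathsf K_\ell)\ge \frac{e^{-2\tau}}{4n}\ge e^{-\Gamma a^2},
$$

which is (R2). ∎

### 5.3 Proofs for Section 3

**Proof of Theorem 3.1.** A principal submatrix of $\Sigma$ has condition number at most $\kappa$, so we may assume that $S=[n]\setminus\{i,j\}$. By scaling we may take $\ell=1$.

Let $v=(x_i-x_j)/\lVert x_i-x_j\rVert$, $\omega\sim\mathrm N(0,\mathsf I_d)$ and $\zeta=v\cdot\omega$. For $u\in\mathbb R^n$, put $\hat u=\sum_pu_pe^{\mathrm i\omega\cdot x_p}$. Then $\mathbb E|\hat u|^2=u^\top\mathsf Ku$. Gaussian integration gives, for $z\in\mathbb R^d$ and $t\in\mathbb R$,

$$
\mathbb E\big[e^{\zeta^2/4}e^{\mathrm i\omega\cdot z}\big]=\sqrt2\,e^{-(v\cdot z)^2/2}\,e^{-\lVert z\rVert^2/2}, \tag{5.6}
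$$

$$
\mathbb E\big[\cos(t\zeta)\,e^{\mathrm i\omega\cdot z}\big]=e^{-t^2/2}\cosh(t\,v\cdot z)\,e^{-\lVert z\rVert^2/2}. \tag{5.7}
$$

By (5.6),

$$
\mathbb E\big[e^{\zeta^2/4}|\hat u|^2\big]\le\sqrt2\sum_{p,q}|u_p||u_q|\mathsf K_{pq}\le\sqrt2\,\lambda_{\max}(\Sigma)\lVert u\rVert^2\le\sqrt2\,\kappa\,u^\top\Sigma u.
$$

The inequality $\log w\le w-1$ gives $\zeta^2/4\le\log(3\kappa)-1+e^{\zeta^2/4}/(3\kappa)$. Multiply by $|\hat u|^2$ and take expectations. Because $\log(3\kappa)>1$ and $u^\top\mathsf Ku\le u^\top\Sigma u$, we obtain the Bernstein-type inequality

$$
\mathbb E\big[\zeta^2|\hat u|^2\big]\le4\log(3\kappa)\,u^\top\Sigma u. \tag{5.8}
$$

Now let $t=1/\xi$, so that $t^2\log(3\kappa)=1/9$, and let $\mathsf T=\operatorname{diag}(e^{t\,v\cdot x_p})$. Symmetrising the quadratic form and using (5.7), the bound $\cos w\ge1-w^2/2$ and (5.8), we get

$$
\begin{aligned}
u^\top\mathsf T\Sigma\mathsf T^{-1}u&=\sigma^2\lVert u\rVert^2+e^{t^2/2}\,\mathbb E\big[\cos(t\zeta)|\hat u|^2\big]\\
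&\ge\big(1-2t^2e^{t^2/2}\log(3\kappa)\big)\,u^\top\Sigma u\\
&\ge\tfrac34\,u^\top\Sigma u.
\end{aligned}
$$

Choose $u=\mathsf T\Theta\mathsf T^{-1}\mathsf e_j$, where $\mathsf e_j$ is the $j$th unit vector. The left-hand side is then $u_j$. By the Cauchy–Schwarz inequality, $u_p^2\le\Theta_{pp}\,u^\top\Sigma u$ for every $p$. The case $p=j$ gives $(u^\top\Sigma u)^{1/2}\le\frac43\Theta_{jj}^{1/2}$. The case $p=i$ then gives

$$
e^{t\lVert x_i-x_j\rVert}|\Theta_{ij}|=|u_i|\le\tfrac43(\Theta_{ii}\Theta_{jj})^{1/2},
$$

which is the claim. ∎

**Proof of Theorem 3.2.** Add the elements of $[i-1]\setminus S_i$ to $S_i$ one at a time. By (2.2) and (2.3), $2\,\mathrm{KL}$ is a sum of at most $n^2/2$ terms $-\log(1-\varrho^2)$, where each $\varrho$ is a partial correlation between inputs more than $R$ apart. Theorem 3.1 gives $\varrho^2\le\frac{16}9e^{-2R/\xi}\le\frac14$. Hence $-\log(1-\varrho^2)\le\frac43\varrho^2$ and $\mathrm{KL}\le\frac{16}{27}n^2e^{-2R/\xi}$. ∎

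**Proof of Corollary 3.3.** By (R1), every row sum of $\mathsf K$ is at most $\sum_{q\ge1}\Gamma q^d\nu\,e^{-(q-1)^2/2}$. Therefore

$$
\lambda_{\max}(\mathsf K)\le C\nu. \tag{5.9}
$$

Adding $\sigma^2\mathsf I$ does not increase the condition number, so (R2) gives $\log(3\kappa)\le C\nu^{2/d}$. Take $R=\xi\log(n/\varepsilon)$. By (R1), a ball of radius $R$ contains at most

$$
C\nu\log^{d/2}(3\kappa)\log^d(n/\varepsilon) \tag{5.10}
$$

inputs. If $m$ is at least this large, Theorem 3.2 applies and gives $\mathrm{KL}\le\varepsilon^2\le\varepsilon$. ∎

For Theorem 3.4 we write

$$
a=\ell/h,\qquad b=\min\{1/h,\,a^2\},\qquad G=\log(ea^2/b)\ge1.
$$

This $b$ is the one in the theorem. The first lemma below shows that the true conditional variances are small, and the second that the local ones are not.

**Lemma 5.2.** *Let $T\subset[0,1]^d$ be a finite set of at least $n/2$ points, with kernel matrix $\mathsf K^T$. If $b\ge C$, then $\log\det\mathsf K^T\le-c_1nbG$.*

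*Proof.* Let $\theta=1/(32ed)$ and $s=\lfloor\theta b/16\rfloor$. For $b\ge C$ we have $s\ge4$ and $s\ge\theta b/32$. Partition $[0,1]^d$ into cubes of side $L=1/\lceil1/(\theta bh)\rceil$. Since $bh\le1$, we have $\theta bh/2\le L\le\theta bh$. Hence

$$
\frac{dL^2}{s\ell^2}\le\frac{32d\theta b}{a^2}=e^{-G}.
$$

Call a cube *heavy* if it contains $N\ge nL^d/4$ points of $T$. The heavy cubes contain at least $n/4$ points in total, and each has $N\ge(\theta b/2)^d/4\ge2s^d$.

Consider the kernel matrix of a heavy cube. Its trace is $N$, so its $s^d$ largest eigenvalues have product at most $(N/s^d)^{s^d}\le e^{N/e}$. By Lemma 5.1 and Weyl's inequality, the other eigenvalues sum to at most $Ne^{-sG}$. There are at least $N/2$ of them, so their product is at most $(2e^{-sG})^{N/2}$. The log-determinant is therefore at most $N(1-sG/2)\le-NsG/4$.

The kernel matrix of any other cube has determinant at most one. Fischer's inequality gives $\log\det\mathsf K^T\le-nsG/16\le-\theta nbG/512$. ∎

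**Lemma 5.3.** *Let $X$ be $(\Gamma,a_0)$-regular, $\sigma=0$ and $a_0^2\le r\le a^2$. If $i\notin S$ and $\lVert x_j-x_i\rVert\le rh$ for all $j\in S$, then*

$$
\log\mathbb V(i\mid S)\ge-C_2\,r\log(ea^2/r).
$$

*Proof.* Put the origin at $x_i$ and restrict all matrices to $S\cup\{i\}$. By (R1), this set has at most $\Gamma r^d$ elements. We compare $\ell$ with the shorter lengthscale $\ell'=\sqrt r\,h$.

The diagonal entries of $\mathsf D_{\ell'}$ are at most one, so (R2) gives $\mathsf E_{\ell'}\succeq e^{-\Gamma r}\mathsf I$. Since $\lVert x_j\rVert^2/\ell'^2\le r$,

$$
\operatorname{tr}\sum_{q\ge s}\ell'^{-2q}\mathsf H_q\le\Gamma r^d\sum_{q\ge s}\frac{r^q}{q!}\le\Gamma r^de^{er-s}.
$$

This is at most $\frac12e^{-\Gamma r}$ for $s=\lceil Cr\rceil$ with $C$ large enough. Because $(\ell'/\ell)^2=r/a^2\le1$, it follows that

$$
\mathsf E_\ell\succeq\Big(\frac r{a^2}\Big)^s\sum_{q<s}\ell'^{-2q}\mathsf H_q\succeq\frac12\Big(\frac r{a^2}\Big)^se^{-\Gamma r}\,\mathsf I.
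$$

If $u_i=1$, then $(\mathsf D_\ell u)_i=1$. Hence (2.1) and (5.1) give $\mathbb V(i\mid S)\ge\lambda_{\min}(\mathsf E_\ell)$, and the claim follows. ∎

**Proof of Theorem 3.4.** Choose $\delta\in(0,1)$ such that $C_2\delta(1+\log(1/\delta))\le c_1/2$, and set $r=\delta b$. Then $r\le a^2$ and $rh\le1$. The assumption $b\ge Ca_0^2$ ensures that $r\ge a_0^2$ and that Lemma 5.2 applies.

Partition $[0,1]^d$ into at most $(2\sqrt d/r)^dn$ cubes of diameter at most $rh$. From each cube discard the $m$ inputs that come first in the ordering, or all of them if there are fewer. Let $T$ index the remaining inputs. If $m\le cb^d$ with $c$ small enough, then $|T|\ge n/2$.

Every $i\in T$ has $m$ predecessors within distance $rh$, so its $m$ nearest predecessors lie within that distance. Lemma 5.3 gives

$$
\log\mathbb V(i\mid S_i)\ge-C_2\delta b\,\big(G+\log(1/\delta)\big)\ge-\tfrac12c_1bG .
$$

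On the other hand, Lemma 5.2 gives

$$
\sum_{i\in T}\log\mathbb V(i\mid[i-1])\le\sum_{i\in T}\log\mathbb V(i\mid[i-1]\cap T)=\log\det\mathsf K^T\le-c_1nbG.
$$

Keeping only the terms $i\in T$ in the first sum in (2.3), we obtain $2\,\mathrm{KL}\ge\frac12c_1nbG\ge\frac12c_1nb$. ∎

Theorem 3.5 rests on a univariate inequality. The monotonicity of ratios of generalised Vandermonde determinants used in its proof is due to Khare and Tao (2021). We include the short argument.

**Lemma 5.4.** *Let $d=1$, $\sigma=0$ and $x_i<x_j$. If consecutive inputs in $[x_i,x_j]$ are at most $g$ apart, then*

$$
\varrho_{ij}^2\ge\exp\big(-g(x_j-x_i)/\ell^2\big).
$$

*Proof.* Take $\ell=1$. For equally long tuples $U$ and $Y$ of distinct reals, let $\Delta(U;Y)=\det(e^{uy})_{u\in U,\,y\in Y}$. The kernel $e^{uy}$ is strictly totally positive (Karlin, 1968). That is, $\Delta(U;Y)$ is non-zero and has the sign of $\prod_{p<q}(u_q-u_p)(y_q-y_p)$.

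Let $W=X\setminus\{x_i,x_j\}$. For a set $Y$ of $|X|-1$ reals, define

$$
\phi(Y)=\frac{|\Delta(W,x_j;Y)|}{|\Delta(W,x_i;Y)|}.
$$

Partial correlations are unaffected by the diagonal factors in (5.1). Cramer's rule therefore gives

$$
\varrho_{ij}^2=\frac{\phi(W\cup\{x_i\})}{\phi(W\cup\{x_j\})}. \tag{5.11}
$$

Let $Z$ be a set of $|X|-2$ reals and let $y<y'$ lie outside $Z$. The Desnanot–Jacobi identity reads

$$
\begin{aligned}
&\Delta(W,x_i;Z,y)\,\Delta(W,x_j;Z,y')-\Delta(W,x_i;Z,y')\,\Delta(W,x_j;Z,y)\\
&\qquad=\Delta(W;Z)\,\Delta(W,x_i,x_j;Z,y,y').
\end{aligned}
$$

All three products have the sign of $\prod_{w\in W}(x_i-w)(x_j-w)\prod_{z\in Z}(y-z)(y'-z)$. The first product thus exceeds the second in absolute value, which means that $\phi(Z\cup\{y'\})>\phi(Z\cup\{y\})$. So $\phi$ increases when an element of its argument is raised.

Write $W\cup\{x_j\}$ and the translate $(W\cup\{x_i\})+g$ in increasing order. By the assumption on the gaps, each entry of the former is at most the corresponding entry of the latter. Raising the entries one at a time, the largest first, gives

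$$
\phi(W\cup\{x_j\})\le\phi\big((W\cup\{x_i\})+g\big)=e^{g(x_j-x_i)}\phi(W\cup\{x_i\}).
$$

The equality holds because translating $Y$ by $g$ multiplies the row of $u$ by $e^{gu}$. The claim now follows from (5.11). ∎

**Proof of Theorem 3.5.** On a Cartesian product, $\mathsf K^{-1}$ is, up to relabelling, the Kronecker product of the inverses of the univariate kernel matrices. Hence $\varrho_{ij}^2$ is a product of univariate squared partial correlations, with a factor of one for each coordinate in which $x_i$ and $x_j$ agree. Lemma 5.4 gives (3.1).

Let $w=\lceil(m+2)^{1/d}\rceil\le n^{1/d}$. The last input $x_n$ belongs to a block of the grid with $w$ consecutive points per side. This block has at least $m+1$ other points, so it contains some $x_j\ne x_n$ with $j\notin S_n$. We have $\lVert x_n-x_j\rVert_1\le dg(w-1)\le dg(m+2)^{1/d}$. By (2.2) and (2.3),

$$
2\,\mathrm{KL}\ge\log\frac{\mathbb V(n\mid[n-1]\setminus\{j\})}{\mathbb V(n\mid[n-1])}=-\log(1-\varrho_{nj}^2)\ge\varrho_{nj}^2 .
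$$

Together with (3.1), this gives (3.2).

If $d=1$, take $\lfloor n/(m+2)\rfloor$ disjoint runs of $m+2$ spatially consecutive inputs. In each run, the input $x_i$ that comes last in the ordering omits some other member $x_j$ of the run from its conditioning set. The whole run lies in $\{x_1,\dots,x_i\}$, so Lemma 5.4 applies to this set with the same $g$. As above, the $i$th term of the first sum in (2.3) is at least $\exp(-g^2(m+1)/\ell^2)$. Summing over the runs completes the proof. ∎

### 5.4 Proofs for Section 4

**Proof of Theorem 4.1.** By (5.9), $\kappa\le1+C\nu/\sigma^2$. Inserting this in (5.10) proves the first claim.

For the second claim, write $y_j=f(x_j)+\eta_j$, where $f$ is a Gaussian process with kernel $k$ and $\eta_j$ is the noise. Fix $i$ and decompose $f=f(x_i)k(\cdot,x_i)+\tilde f$, where $\tilde f$ is independent of $f(x_i)$. Given $\tilde f$, the vector $y_{S_i}$ amounts to at most $m$ noisy observations of $f(x_i)$, with coefficients at most one. Further conditioning cannot increase a Gaussian variance, so

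$$
\operatorname{Var}[f(x_i)\mid y_{S_i}]\ge\frac{\sigma^2}{m+\sigma^2}.
$$

Since $\sigma\le1$, we get $\log(\mathbb V(i\mid S_i)/\sigma^2)\ge\log(1+1/(m+1))\ge1/(m+2)$. By (2.3),

$$
2\,\mathrm{KL}\ge\frac n{m+2}-\log\det(\mathsf I+\mathsf K/\sigma^2). \tag{5.12}
$$

The last term is twice the information gain, which we bound in the usual way (compare Srinivas et al., 2010). Partition $[0,1]^d$ into at most $(2/\ell)^d$ cubes of side at most $\ell$. In each cube apply Lemma 5.1 with $s=\lceil ed+\log(n/\sigma^2)\rceil$. Then $\operatorname{tr}\mathsf B\le ne^{-s}\le\sigma^2$, and

$$
\log\det\Big(\mathsf I+\frac{\mathsf A+\mathsf B}{\sigma^2}\Big)\le\log\det\Big(\mathsf I+\frac{\mathsf A}{\sigma^2}\Big)+\frac{\operatorname{tr}\mathsf B}{\sigma^2}\le s^d\log\Big(1+\frac n{\sigma^2}\Big)+1.
$$

Fischer's inequality gives $\log\det(\mathsf I+\mathsf K/\sigma^2)\le C\ell^{-d}\log^{d+1}(n/\sigma^2)$. If $\mathrm{KL}\le1$, then (5.12) yields

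$$
\frac n{m+2}\le C\ell^{-d}\log^{d+1}(n/\sigma^2)
$$

for a larger $C$. This is the claim. ∎

## References

Allison, R., Maciazek, T. and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.

Arora, S. and Geoga, C. J. (2026). Fast and accurate conditioning for large-scale Gaussian process prediction problems. arXiv:2605.02574.

Boyd, J. P. and Wang, L. (2009). An analytic approximation to the cardinal functions of Gaussian radial basis functions on an infinite lattice. *Applied Mathematics and Computation*, 215.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34.

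Datta, A., Banerjee, S., Finley, A. O. and Gelfand, A. E. (2016). Hierarchical nearest-neighbor Gaussian process models for large geostatistical datasets. *Journal of the American Statistical Association*, 111.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43.

Gramacy, R. B. and Apley, D. W. (2015). Local Gaussian process approximation for large computer experiments. *Journal of Computational and Graphical Statistics*, 24.

Huan, S., Guinness, J., Katzfuss, M., Owhadi, H. and Schäfer, F. (2023). Sparse Cholesky factorization by greedy conditional selection. arXiv:2307.11648.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Kassi, O., Stankewitz, B. and Szabo, B. (2026). Posterior contraction rates for banded approximations of Gaussian processes. arXiv:2611.16482.

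Khare, A. and Tao, T. (2021). On the sign patterns of entrywise positivity preservers in fixed dimension. *American Journal of Mathematics*, 143.

Minh, H. Q. (2010). Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. *Constructive Approximation*, 32.

Schäfer, F., Katzfuss, M. and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 43.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Sollich, P. and Williams, C. K. I. (2005). Using the equivalent kernel to understand Gaussian process regression. *Advances in Neural Information Processing Systems*, 17.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *International Conference on Machine Learning*.

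Stein, M. L. (2002). The screening effect in kriging. *Annals of Statistics*, 30.

Stein, M. L. (2011). When does the screening effect hold? *Annals of Statistics*, 39.

Stein, M. L. (2015). When does the screening effect not hold? *Spatial Statistics*, 11.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81.

Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. *Journal of the Royal Statistical Society, Series B*, 50.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wu, L., Pleiss, G. and Cunningham, J. P. (2022). Variational nearest neighbor Gaussian process. *International Conference on Machine Learning*.

Yarotsky, D. (2013). Examples of inconsistency in optimization by expected improvement. *Journal of Global Optimization*, 56.
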